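# On the dimension dependence of continuation with attraction-ball step control for a quasi-linear torsion problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A discretized nonlinear boundary value problem is often solved by applying the load gradually, that is, by following the solution $x(t)$ of

$$Fx=tb,\qquad 0\le t\le 1,\quad x\in R^n. \tag{1.1}$$

Rheinboldt [13] proposed to extrapolate this curve by a polynomial and to continue each step for as long as the predicted point stays in an attraction ball of the local iteration. For Newton's method he derived the radius $2/(3\beta\gamma)$. His most demanding test was a finite element model of elastic-plastic torsion under a constant load. He observed that, for a fixed material law, the work hardly depended on $n$.

Observations of this kind led to the mesh independence principle for Newton's method (see, e.g., [2], [3], [15]). That theory gives sufficient conditions, which require smoothness and stability in suitable norms. It does not determine the cost when these conditions fail. The torsion problem is nonlinear in the gradient, and in the energy norm the radius of [13] guarantees only $O(\sqrt n)$ steps. Mesh-dependent iteration counts have been studied for active set methods in contact problems [11], and lower bounds for path following are known for polynomial systems [7] and linear programs [1]. We know of no corresponding lower bound for one fixed, uniformly elliptic material law.

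In this paper we keep the domain, the discretization and the material law of [13, Table 3], and vary only the load density $w$. We admit arbitrary polynomial predictors, provided that throughout each step the Jacobian at the predicted point agrees with the Jacobian on the curve to within a factor of four. This holds whenever the prediction stays in the Newton attraction ball of [13], whatever norm is used. A step of degree $d$ is charged $d+1$. For large $n$ the least possible cost behaves as follows.

(i) For $w\in L^p$ with $p>2$ it is bounded independently of $n$. This supports the observation in [13].

(ii) For $\|w\|_{L^2}\le W$, with $W>0$ fixed, its worst value lies between $\exp(cW\sqrt{\log n})$ and $\exp(CW\sqrt{\log n})$, where $c,C>0$ are absolute constants. A single load in $L^2$ already forces a cost of $\exp(c\sqrt{\log n}/\log\log n)$.

(iii) A single load belonging to every $L^p$, $p<2$, forces a cost of $n^c$.

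Hence no choice of norm, predictor or step length makes this kind of step control dimension-independent for square integrable loads. The upper bounds are attained by equal steps with one Newton iteration each. The lower bounds concern the step-control principle with exact, rather than estimated, errors and radii. They do not say that Newton's method diverges when the principle is violated. Nor do they apply to damped methods, which converge linearly in the energy norm at a mesh-independent rate (see, e.g., [8]).

The lower bounds come from the way the strain changes as one approaches a point of the domain. For linear equations, Maz'ya and McOwen [10] described such changes by a dynamical system whose time is the logarithm of the distance. Here the system is nonlinear and the load acts on it as a control. We choose the load so that it has a horseshoe. The strain near the point then oscillates many times while $t$ increases monotonically.

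Section 2 describes the problem and the admissible steps. The lower bounds are proved in Section 3 and the upper bounds in Section 4.

## 2. Description of the problem and of the admissible steps

Let $\Omega=(0,1)^2$ be divided into squares of side $h$, and these into triangles by parallel diagonals. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\phi_1,\dots,\phi_n$ and nodal interpolation operator $\Pi$. We identify $V_h$ with $R^n$ and put
$$L=\log(1/h)\sim\tfrac12\log n.$$
The letters $c,C$ denote positive constants independent of $h$ and $t$. The $L^2$ product is written $(\cdot,\cdot)$.

The material law is $\sigma(g)=q(|g|^2)g$, $g\in R^2$, where

$$q(s)=\begin{cases}1,& s\le 0.15,\\ 13+6(3\bar s-\bar s^3),& 0.15\le s\le 0.5,\quad \bar s=(40s-13)/7,\\ 25,& s\ge 0.5,\end{cases} \tag{2.1}$$

and in (1.1) we take

$$(Fx)_i=(\sigma(\nabla x),\nabla\phi_i),\qquad b_i=(w,\phi_i). \tag{2.2}$$

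A matrix, or a measurable matrix field, will be called *elliptic* if it is symmetric with eigenvalues in $[1,\Lambda]$, $\Lambda=128$. The matrix $\sigma'(g)$ has the eigenvalue $a_1=q+2|g|^2q'$ in the direction of $g$ and the eigenvalue $a_2=q$ orthogonal to it. It is elliptic and Lipschitz continuous in $g$. Hence $F'$ is positive definite, and (1.1) has a unique solution $x(t)$, which is continuously differentiable in $t$.

Fix any norms on the domain and the range of $F$. Let $\|F'(x(t))^{-1}\|\le\beta$, and let $\gamma$ be a Lipschitz constant of $F'$. By [13, Theorem 3.1], Newton's method converges to $x(t)$ from every $y$ with

$$\|y-x(t)\|<2/(3\beta\gamma), \tag{2.3}$$

and one iteration reduces an error of norm $e$ to at most $\beta\gamma e^2/(2-2\beta\gamma e)$.

Consider a partition $0=t_0<\dots<t_N=1$ and polynomials $P_k\colon R\to R^n$ of degrees $d_k$. We call these predictors *admissible* if, in the sense of quadratic forms,

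$$\tfrac14F'(x(t))\le F'(P_k(t))\le 4F'(x(t)),\qquad t_k\le t\le t_{k+1},\quad 0\le k<N. \tag{2.4}$$

Let $\mathcal N(w,h)$ be the least value of $\sum_k(d_k+1)$ over all admissible choices. The $t_k$ and $P_k$ may be chosen with full knowledge of the curve.

If (2.3) holds, then $\|F'(x(t))^{-1}F'(y)-I\|<2/3$. The eigenvalues of $F'(x(t))^{-1}F'(y)$ therefore lie in $(1/3,5/3)$. Thus predictors that stay in the balls (2.3) are admissible, even if the norms depend on $h$, $t$ and $w$. The same argument covers the balls given in [13] for the modified Newton method, where $\beta$ is taken at $y$. We impose (2.4) on the whole step because the step in [13] ends where the estimated error first reaches the estimated radius.

We shall compare $x(t)$ with the solution $u\in H^1_0(\Omega)$ of $-\operatorname{div}\sigma(\nabla u)=tw$. Loads and solutions are extended to the torus $\mathbb T=R^2/(2Z)^2$ as odd functions of each variable. Since $\sigma$ commutes with reflections, the equation holds on $\mathbb T$. The linear problems below have the same symmetry. For $w\in L^2$, difference quotients and Céa's lemma give

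$$-\sigma'(\nabla u):\nabla^2u=tw,\qquad \|u\|_{H^2}\le C\|w\|_2,\qquad \|\nabla(u-x(t))\|_2\le Ch\|w\|_2. \tag{2.5}$$

The following estimates of Cordes type are classical (see [9]).

LEMMA 2.1. *Let $A$ be elliptic. For every symmetric matrix $H$, with Frobenius norm $|H|$,*

$$|H|^2\le\Lambda\big((A:H)^2-2\det H\big). \tag{2.6}$$

*Moreover, there is a $p_0>2$ such that*

$$\|\nabla^2z\|_p\le C\|A:\nabla^2z\|_p,\qquad z\in H^2(\mathbb T),\quad 2\le p\le p_0. \tag{2.7}$$

*Proof.* For (2.6), divide the identity $(A:H)^2=|A^{1/2}HA^{1/2}|^2+2\det A\det H$ by $\det A$.

For (2.7), write $A:\nabla^2z=\frac12\operatorname{tr}A\,(I+\nu\cdot\mathcal B)\Delta z$, where $\mathcal B\Delta z=(z_{11}-z_{22},2z_{12})$ and $|\nu|\le(\Lambda-1)/(\Lambda+1)$. The singular integral $\mathcal B$ has norm one in $L^2$ and is bounded in $L^4$. By interpolation, the Neumann series for $(I+\nu\cdot\mathcal B)^{-1}$ converges in $L^p$ for $p$ near 2. ∎

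## 3. Lower bounds

Identify $R^2$ with the complex plane, and let $\rho_0=\sqrt{0.15}$, $\rho_1=\sqrt{0.5}$. For $g=\rho e^{i\alpha}$ put

$$a=\sqrt{a_1a_2},\qquad m=\frac{\sqrt{a_1}-\sqrt{a_2}}{\sqrt{a_1}+\sqrt{a_2}},\qquad \mu=me^{2i\alpha}.$$

Then $m>0$ exactly when $\rho_0<\rho<\rho_1$. Near $\rho_0$ we have $m=\kappa(\rho-\rho_0)_++O((\rho-\rho_0)^2)$ with $\kappa>0$. For complex $v$ define the bounded Lipschitz vector fields

$$X_v(g)=(v-\bar v\mu)/a,\qquad Y_v(g)=(v\bar\mu-\bar v\mu^2)/a. \tag{3.1}$$

On the disc $|g|\le\rho_0$ they reduce to $X_v=v$ and $Y_v=0$. We first build a horseshoe from their flows, and then show that a load can make the strain follow these flows.

A *program* $U$ is a finite list of fields (3.1). We write $U_t$ for the map obtained by following each field in turn for time $t$. Reversing the list and changing all signs gives a program $U^{-1}$ whose map is $(U_t)^{-1}$. Let

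$$Q=[-1,1]\times[-2,2],\qquad \Theta(z_1,z_2)=(8|z_1|-4-z_2,\ z_1).$$

The map $\Theta$ is of Lozi type. We compose it from one-sided shears, a device also used in the control of neural differential equations [14].

LEMMA 3.1. *There exist $\delta,\eta\in(0,0.01]$ and programs $T,R,S$ such that, for $1-\eta\le t\le1$:*

(a) *$|T_t(\delta z)-\delta\Theta(z)|<\delta/2$ for $z\in Q$;*

(b) *$R_t$ maps the left edge of $\delta Q$ into $\{|g|<\rho_0\}$ and the right edge into $\{|g|>2/3\}$;*

(c) *$S_t(0)$ is real, $S_{1-\eta}(0)=-2\delta$, and $S_1(0)>2\delta$.*

*Proof.* Fix a complex $\nu$ with $|\nu|=1$ and real numbers $\lambda,\ell$. Let $U$ be the program $X_v,\ Y_{i\lambda\nu^3/\kappa},\ X_{-v}$, where $v=(\rho_0-\delta\ell)\nu$. We claim that

$$\delta^{-1}U_1(\delta z)\to z+i\lambda\nu\,(\nu\cdot z-\ell)_+\qquad(\delta\to0) \tag{3.2}$$

uniformly on bounded sets, the dot denoting the real scalar product.

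The segment from $\delta z$ to $\delta z+v$ is outside the disc $|g|\le\rho_0$ for a time $O(\delta)$, and by a distance $O(\delta)$. By Gronwall's inequality the first flow is therefore the translation by $v$, up to $O(\delta^2)$. The third flow is treated in the same way. For the second, bounded $z'$ satisfy
$$\delta^{-1}Y_{i\lambda\nu^3/\kappa}(\rho_0\nu+\delta z')=i\lambda\nu(\nu\cdot z')_++O(\delta).$$
This proves (3.2).

The functions $1$, $s$ and $|s|$ are linear combinations of the functions $(\pm s-\ell)_+$. The map $\Theta$ is the shear $z_2\mapsto z_2-8|z_1|+4$ followed by a quarter turn, and a quarter turn is a product of three linear shears parallel to the axes. Hence $\Theta$ is a composition of limits (3.2). This gives (a) at $t=1$ for all small $\delta$.

For $R$ take $X_{\rho_0},Y_\lambda$ with $\lambda>0$, and let $t=1$. The first flow translates the left edge into the open disc $|g|<\rho_0$, which the second flow fixes pointwise. It takes a point $\delta(1+iz_2)$ of the right edge to $\rho_0+\delta(1+iz_2)+O(\delta^2)$. For small $\delta$ these points form a compact subset of $\{\rho_0<\rho<\rho_1,\ |\alpha|\le\pi/9\}$. The flow of $Y_1$ is

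$$\dot\rho=\frac{m(1-m)}a\cos3\alpha,\qquad \rho\dot\alpha=-\frac{m(1+m)}a\sin3\alpha .$$

It preserves this sector and drives $\rho$ to $\rho_1>2/3$, uniformly on the compact subset. Thus (b) holds at $t=1$ for large $\lambda$. Fix $\delta,T,R$. By continuity, (a) and (b) persist on some interval $[1-\eta,1]$.

Finally, let $S$ be $X_v,Y_{\lambda'},X_{-v'}$, where $v=\rho_0/(1-\eta)$ and $v'=(\rho_0+2\delta)/(1-\eta)<0.42$. These flows preserve the real axis. For $t=1-\eta$ the successive images of $0$ are $\rho_0,\rho_0,-2\delta$. For $t=1$ the first image exceeds $\rho_0$, so the second exceeds $2/3$ if $\lambda'$ is large. On the real axis $|X_{-v'}|\le v'$, and hence $S_1(0)>2/3-0.42>2\delta$. ∎

Let $Z_1,Z_2,\dots$ be the fields in the infinite list

$$S;\quad R,R^{-1},T;\quad R,R^{-1},T;\quad\dots \tag{3.3}$$

Only finitely many different fields occur. Choose numbers with

$$0<\varepsilon_1\le\varepsilon_*,\qquad \varepsilon_j/4\le\varepsilon_{j+1}\le\varepsilon_j, \tag{3.4}$$

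where $\varepsilon_*$ is a sufficiently small absolute constant. Put $\tau_0=0$ and $\tau_j=\tau_{j-1}+1/\varepsilon_j$. The constants in the next two lemmas do not depend on the choice (3.4).

Place the origin at the center of $\Omega$, and use polar coordinates $(r,\theta)$ with $r=\frac14e^{-\tau}$. Set $w=0$ for $\tau<0$. For $\tau_{j-1}\le\tau<\tau_j$ set

$$w=\frac{2\varepsilon_j}{r}\begin{cases}\operatorname{Re}(ve^{-i\theta})&\text{if }Z_j=X_v,\\ \operatorname{Re}(ve^{-3i\theta})&\text{if }Z_j=Y_v.\end{cases} \tag{3.5}$$

Let $\tilde w$ equal $w$ for $\tau\le2L$ and vanish for $\tau>2L$. Since $|w|\le C\varepsilon_1/r$,

$$\|\tilde w\|_2\le C\varepsilon_1\sqrt L,\qquad \|\tilde w\|_{4/3}\le C\varepsilon_1,\qquad \|w-\tilde w\|_{4/3}\le Ch. \tag{3.6}$$

Let $u$ be the continuous solution for the load $t\tilde w$. Denote by $\mathcal A_s$ the annulus $s<\tau<s+1$ and by $G(s)$ the mean of $\nabla u$ over it. Then $g_j(t)=G(\tau_j)$ is continuous in $t$. We write $e^{tZ}$ for the flow of a field $Z$.

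LEMMA 3.2. *For $0\le t\le1$ we have $|g_0(t)|\le C\varepsilon_1$. If $j\ge1$ and $\tau_j\le2L$, then*

$$|g_j(t)-e^{tZ_j}g_{j-1}(t)|\le C\sqrt{\varepsilon_j},\qquad \frac1{|\mathcal A_{\tau_j}|}\int_{\mathcal A_{\tau_j}}|\nabla u-g_j(t)|^2\le C\varepsilon_j^2. \tag{3.7}$$

*Proof.* The first assertion follows from $\|\nabla u\|_2\le C\|\tilde w\|_{4/3}$. Write $\varepsilon=\varepsilon_j$ and $H=\nabla^2u$. We begin by showing that

$$\int_{\mathcal A_s}|H|^2\le C\varepsilon^2,\qquad \tau_{j-1}\le s\le\tau_j. \tag{3.8}$$

Let $D(\tau)$ be the integral of $\det H$ over the disc of radius $r=\frac14e^{-\tau}$. By Stokes' theorem and Wirtinger's inequality,
$$|D(\tau)|\le\frac12\int_0^{2\pi}|\partial_\theta\nabla u|^2\,d\theta\le\frac{r^2}2\int_0^{2\pi}|H|^2\,d\theta$$
for almost all $\tau>0$. Also $\int_\Omega\det H=\frac14\int_{\mathbb T}\det H=0$. Use the weight $\omega=\exp(-|\tau_+-s|/(2\Lambda))$. The area element is $r^2\,d\tau\,d\theta$, so

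$$\Big|\int_\Omega\omega\det H\Big|=\Big|\int_0^\infty\omega'(\tau)D(\tau)\,d\tau\Big|\le\frac1{4\Lambda}\int_\Omega\omega|H|^2 .$$

Now (2.5) and (2.6) give $\int_\Omega\omega|H|^2\le2\Lambda\int_\Omega\omega\tilde w^2$. By (3.4) we have $r|w|\le C\varepsilon\,4^{\varepsilon_1|\tau-s|}$. For small $\varepsilon_*$ the last integral is thus at most $C\varepsilon^2$, which proves (3.8).

Poincaré's inequality yields the second part of (3.7), and the same bound on every $\mathcal A_s$ in (3.8). Comparing overlapping annuli, we also find

$$|G(s)-G(s')|\le C\varepsilon(1+|s-s'|),\qquad s,s'\in[\tau_{j-1},\tau_j]. \tag{3.9}$$

Take $s_1<s_2$ in this interval with $\ell=s_2-s_1\ge1$, and put $g=G(s_1)$, $B=\sigma'(g)$. The fundamental solution of $B:\nabla^2$ is $(2\pi a)^{-1}\log|\xi-\mu\bar\xi|$, with $a$ and $\mu$ evaluated at $g$. Its gradient is

$$K(re^{i\theta})=\frac1{2\pi ar}\sum_{k\ge0}\big(\bar\mu^ke^{i(2k+1)\theta}-\mu^{k+1}e^{-i(2k+1)\theta}\big).$$

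Comparison with (3.1) and (3.5) shows that

$$\int_0^{2\pi}Kw\,r^2\,d\theta=\varepsilon Z_j(g),\qquad \tau_{j-1}\le\tau<\tau_j. \tag{3.10}$$

Let $\chi_i=\chi(\tau-s_i)$, where $\chi$ is a fixed smooth function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $l_i$ be the affine function with gradient $G(s_i)$ and with the same mean as $u$ on $\mathcal A_{s_i}$. The function $\psi=\chi_1(u-l_1)-\chi_2(u-l_2)$ has compact support and equals $l_2-l_1$ near the origin. Therefore

$$G(s_2)-G(s_1)=\nabla\psi(0)=-\int K\,(B:\nabla^2\psi).$$

By (3.8) and Poincaré's inequality, the terms containing derivatives of the $\chi_i$ contribute $O(\varepsilon)$. The remaining term is

$$\int(\chi_1-\chi_2)K\,\big[t\tilde w+(\sigma'(\nabla u)-B):H\big].$$

By (3.10), its first part is $t\varepsilon\ell Z_j(g)+O(\varepsilon)$. The support is covered by $O(\ell)$ of the annuli in (3.8). On each of them $K(\sigma'(\nabla u)-B)$ has $L^2$ norm $O(\varepsilon\ell)$ by (3.9), and $H$ has $L^2$ norm $O(\varepsilon)$. Hence

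$$G(s_2)=G(s_1)+t\varepsilon\ell Z_j(G(s_1))+O(\varepsilon+\varepsilon^2\ell^2).$$

Divide $[\tau_{j-1},\tau_j]$ into $\lceil\varepsilon^{-1/2}\rceil$ equal parts. We obtain Euler's method for the field $tZ_j$ on a unit time interval, with a local error $O(\varepsilon)$. Its global error is $O(\sqrt\varepsilon)$. ∎

LEMMA 3.3. *If $h$ is small and $\tau_J\le L/2$, then $\mathcal N(w,h)$ and $\mathcal N(\tilde w,h)$ are both at least $c\,2^{cJ}$.*

*Proof.* We may assume that $J$ is large. Call a closed subinterval of $[1-\eta,1]$ a *crossing at stage $j$* if $g_j$ maps it into $\delta Q$ and maps its ends to opposite vertical edges. The flows are Lipschitz. Thus, by Lemma 3.2, the $g_j$ follow any bounded number of consecutive flows in (3.3) with an error $O(\sqrt{\varepsilon_*})$.

By Lemma 3.1(c) there is a crossing at the end of $S$. Suppose that a crossing at stage $j$ is given and that a block $R,R^{-1},T$ leads from stage $j$ to stage $j'$. On this interval Lemma 3.1(a) gives
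$$|g_{j'}/\delta-\Theta(g_j/\delta)|<1.$$
The second coordinate of $g_{j'}/\delta$ therefore stays in $[-2,2]$. Its first coordinate exceeds $1$ at both ends, and is less than $-1$ where the first coordinate of $g_j$ vanishes. So the interval contains two disjoint crossings at stage $j'$.

After $k$ blocks there are $2^k$ disjoint crossings. Let $j$ be the stage at the end of the next program $R$. We take $k$ maximal subject to $j\le J$, so that $k\ge cJ-C$. By Lemma 3.1(b) and compactness, there is an absolute constant $d>0$ such that each of these $2^k$ intervals has

$$|g_j|\le\rho_0-d\ \text{ at one end},\qquad |g_j|\ge2/3+d\ \text{ at the other}. \tag{3.11}$$

Let $x(t)$ be the discrete solution for either load. By (2.5), (3.6) and the strong monotonicity of $\sigma$, we have $\|\nabla(x(t)-u)\|_2\le Ch\sqrt L$. The annulus $\mathcal A_{\tau_j}$ has area at least $ch$. By (3.7), the mean of $|\nabla x(t)-g_j(t)|^2$ over it is at most $C(\varepsilon_*^2+hL)$.

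Consider the nodes whose six triangles lie in this annulus. Call such a node good at $t$ if $|\nabla x(t)-g_j(t)|<d$ on all six. For small $\varepsilon_*$ and $h$, Chebyshev's inequality shows that at each $t$ at least three quarters of these nodes are good. By averaging, some node $i$ is good at both ends of at least $2^{k-1}$ of our intervals.

We have $\|\nabla\phi_i\|_2^2=4$, and $\sigma'(g)\ge20I$ for $|g|\ge2/3$. By (3.11), the diagonal entry $F'(x(t))_{ii}$ equals 4 at one end of each such interval and is at least 80 at the other.

Now take admissible predictors. Fewer than $N$ of the intervals contain a partition point in their interior. Every other one lies within a step $[t_l,t_{l+1}]$. By (2.4), the continuous function
$$f_l(t)=F'(P_l(t))_{ii}-18$$
has opposite signs at its ends. On each of the three ranges in (2.1), $\sigma'$ is a polynomial of degree at most 6. Hence $f_l$ agrees at every point with one of $3^6$ polynomials of degree at most $6d_l$. The first zero of $f_l$ in the interval is a limit of points where $f_l\neq0$, so it is a root of one of these polynomials that is not identically zero. It follows that

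$$2^{k-1}\le N+6\cdot3^6\sum_l d_l. \qquad ∎$$

THEOREM 3.4. *For the problem (2.1), (2.2) there are absolute constants $c,h_0>0$ such that the following hold for $h\le h_0$.*

(a) *If $L^{-1/4}\le W\le L^{1/2}$, then some load with $\|w\|_2\le W$, depending on $h$, satisfies*
$$\mathcal N(w,h)\ge\exp(cW\sqrt L).$$

(b) *Some load $w\in L^2(\Omega)$, independent of $h$, satisfies $\mathcal N(w,h)\ge\exp(c\sqrt L/\log L)$.*

(c) *Some load $w\in\bigcap_{p<2}L^p(\Omega)$, independent of $h$, satisfies $\mathcal N(w,h)\ge h^{-c}$.*

*Proof.* We apply Lemma 3.3 to three choices of (3.4).

For (a), take all $\varepsilon_j$ equal to $c_1W/\sqrt L$, with $c_1$ small, and use the load $\tilde w$. Its norm is at most $W$ by (3.6), and we may take $J=\lfloor c_1W\sqrt L/2\rfloor$.

For (b), take $\varepsilon_j=\varepsilon_*/(j\log^2(j+2))$. Then $\|w\|_2^2\le C\sum\varepsilon_j<\infty$. Since $\tau_J\le CJ^2\log^2(J+2)$, we may take $J\ge c\sqrt L/\log L$.

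For (c), take $\varepsilon_j=\varepsilon_*$. Then $|w|\le C/r$, and we may take $J=\lfloor\varepsilon_*L/2\rfloor$. ∎

## 4. Upper bounds

We use equal steps $t_k=k/N$, the constant predictors $P_k=y^k$, and one Newton iteration per step:

$$y^0=0,\qquad y^{k+1}=y^k-F'(y^k)^{-1}(Fy^k-t_{k+1}b). \tag{4.1}$$

Suppose that, in some norm, a Newton iteration at least halves every error of size at most $r_*$, for every $t$. If

$$N\ge2\max_t\|\dot x(t)\|/r_*, \tag{4.2}$$

then by induction $\|y^k-x(t_k)\|\le r_*/2$, and $\|y^k-x(t)\|\le r_*$ on $[t_k,t_{k+1}]$. In particular, Newton's method converges from $y^N$ to $x(1)$.

The first result shows that the exponent in Theorem 3.4(a) has the correct order in both $W$ and $L$.

THEOREM 4.1. *There are absolute constants $C,h_0$ with the following property. Let $h\le h_0$, $L^{-1/4}\le W\le L^{1/2}$, $\|w\|_2\le W$ and $N\ge\exp(CW\sqrt L)$. Then, for suitable norms, the predictors of (4.1) stay in the balls (2.3). In particular, they are admissible.*

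*Proof.* Replacing $w$ by its $L^2$ projection onto $V_h$ changes neither $b$ nor the bound on $\|w\|_2$. We may thus assume that $\|w\|_\infty\le Ch^{-1}W\le Ch^{-2}$. Fix $t$, and put $A=\sigma'(\nabla u)$ and $A_h=\sigma'(\nabla x(t))$. By (2.5) and (2.7),

$$\|\nabla A\|_2\le CW,\qquad \|\nabla A\|_{p_0}\le Ch^{-2},\qquad \|A-A_h\|_2\le ChW. \tag{4.3}$$

*The continuous linear problem.* Let $f\in V_h$ with $\|f\|_2=W$, and let $z\in H^1_0(\Omega)$ solve $-\operatorname{div}(A\nabla z)=f$. Since $A$ is Hölder continuous on $\mathbb T$, the number $M=\|\nabla z\|_\infty$ is finite. Difference quotients then give $z\in H^2$, and

$$|A:\nabla^2z|\le|f|+C|\nabla A||\nabla z|. \tag{4.4}$$

By (2.7) it follows that

$$\|\nabla^2z\|_2\le CW(1+M),\qquad \|\nabla^2z\|_{p_0}\le Ch^{-2}(1+M). \tag{4.5}$$

We estimate $M$ through the logarithm of the gradient, as is done for Beltrami equations with Sobolev coefficients (cf. [6]). Every smooth two-form on $R^2$ is exact, so
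$$\int_{\mathbb T}\frac{\det\nabla^2z}{1+|\nabla z|^2}=0.$$
Divide (2.6) by $1+|\nabla z|^2$, integrate, and use (4.4). This gives
$$\int_{\mathbb T}\frac{|\nabla^2z|^2}{1+|\nabla z|^2}\le CW^2.$$
Since also $\|\nabla z\|_2\le CW$, the function $\varphi=\log(1+|\nabla z|)$ satisfies $\|\varphi\|_{H^1}\le CW$.

If $M\ge1$, then (4.5) and Morrey's inequality show that $|\nabla z|\ge M/2$ on a disc of radius $h^C$. The mean of $\varphi$ over a disc of radius $\rho\le1/2$ is at most $C\sqrt{\log(1/\rho)}\,\|\varphi\|_{H^1}$ (cf. [5]). Hence

$$M\le2\exp(CW\sqrt L).$$

*The discrete linear problem.* Let $z_h\in V_h$ satisfy $(A_h\nabla z_h,\nabla\phi)=(f,\phi)$ for all $\phi\in V_h$. Testing with $z_h-\Pi z$, we obtain

$$\|\nabla(z_h-\Pi z)\|_2\le\Lambda\|\nabla(z-\Pi z)\|_2+M\|A-A_h\|_2\le ChW(1+M).$$

The inverse inequality gives $\|\nabla z_h\|_\infty\le C(1+W)(1+M)$. In the stated range of $W$, constant factors and powers of $W$ and $L$ can be absorbed in the exponential. By homogeneity,

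$$\|\nabla z_h\|_\infty\le E\|f\|_2\quad\text{for all }f\in V_h,\qquad E=\exp(CW\sqrt L). \tag{4.6}$$

The choice $f=w$ shows that $\|\nabla\dot x(t)\|_\infty\le EW$.

*The attraction radius.* On the domain of $F$ use the norm $\|\nabla y\|_\infty$. On the range use
$$\|v\|_*=\inf\{\|f\|_\infty:\ v_i=(f,\nabla\phi_i)\text{ for all }i\},$$
where $f$ now runs over vector fields. Then $\gamma\le C$. For a triangle $\Delta$ and a unit vector $\nu$, define $\Gamma\in V_h$ by
$$(A_h\nabla\Gamma,\nabla\phi)=\nu\cdot\nabla\phi|_\Delta,\qquad\phi\in V_h .$$
By the symmetry of $A_h$, we have $\|F'(x(t))^{-1}\|\le\max_{\Delta,\nu}\|\nabla\Gamma\|_1$. Taking $f=\Gamma$ in (4.6) gives $\|\Gamma\|_2^2=\nu\cdot\nabla z_h|_\Delta\le E\|\Gamma\|_2$, that is, $\|\Gamma\|_2\le E$.

We finish with a weighted estimate of the usual kind (cf. [12]). Let $\varrho=h+|\xi-\xi_\Delta|$, where $\xi_\Delta\in\Delta$. On each triangle $\varrho^2$ varies by $O(h\varrho)$, and so
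$$\nabla\Pi(\varrho^2\Gamma)=\varrho^2\nabla\Gamma+O(\varrho\max|\Gamma|),$$
the maximum being taken over that triangle. On $\Delta$ itself the left side is $O(h\max|\Gamma|)=O(\|\Gamma\|_2)$. Testing with $\Pi(\varrho^2\Gamma)$ therefore yields

$$\|\varrho\nabla\Gamma\|_2^2\le C\|\varrho\nabla\Gamma\|_2\|\Gamma\|_2+C\|\Gamma\|_2 .$$

Consequently $\|\nabla\Gamma\|_1\le\|\varrho^{-1}\|_2\|\varrho\nabla\Gamma\|_2\le C\sqrt L\,E$, and we may take $\beta=C\sqrt L\,E$. Newton's method halves errors up to $r_*=1/(2\beta\gamma)$. Thus (4.2) holds once $N\ge CW\sqrt L\,E^2$. ∎

With slightly more integrability the dependence on the mesh disappears. The constant load of [13] is a special case.

THEOREM 4.2. *Let $w\in L^p(\Omega)$, $p>2$. There is an $N_0$, depending only on $p$ and $\|w\|_p$, such that for all $h$ and all $N\ge N_0$ the predictors of (4.1) are admissible. Newton's method converges from $y^N$ to $x(1)$ superlinearly in the norm $\|\nabla\cdot\|_\infty$, uniformly in $h$.*

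*Proof.* Constants may now depend on $p$ and $\|w\|_p$. We use the discrete Meyers estimate [4, Section 8.6]: if $p>2$ is close enough to 2, $B$ is elliptic, and $z_h\in V_h$ satisfies $(B\nabla z_h,\nabla\phi)=(f,\nabla\phi)$ for all $\phi\in V_h$, then

$$\|\nabla z_h\|_p\le C\|f\|_p. \tag{4.7}$$

The range of $p$ and the constant are independent of $B$ and $h$. We decrease $p$, if necessary, so that both (4.7) and (2.7) hold.

Reflect the mesh to $\mathbb T$. For a piecewise constant field $f$ put

$$[f]^p=h^{2-p}\sum_{\text{edges}}|\text{jump of }f|^p,\qquad \|f\|_X=\|f\|_\infty+[f].$$

Let $\bar f$ be the continuous piecewise linear field whose nodal values are the averages of $f$ over the adjacent triangles. Elementwise scaling and Sobolev's inequality give, for any $V\in W^{1,p}(\mathbb T)$,

$$\|\nabla\bar f\|_p+h^{-1}\|f-\bar f\|_p\le C[f],\qquad \|f\|_X\le C\big(\|V\|_{W^{1,p}}+h^{-1}\|f-V\|_p\big). \tag{4.8}$$

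In particular, $|f(\xi)-f(\xi')|\le C[f](|\xi-\xi'|+h)^\lambda$ with $\lambda=1-2/p$. Put $\rho=(c\|f\|_\infty/\|f\|_X)^{1/\lambda}$. Then $|f|\ge\frac12\|f\|_\infty$ on a set of area at least $c\rho^2$, namely a disc if $\rho\ge h$ and one triangle otherwise. Hence

$$\|f\|_\infty\le C\|f\|_2^{\vartheta}\|f\|_X^{1-\vartheta},\qquad \vartheta=\lambda/(1+\lambda). \tag{4.9}$$

By (2.7), $\|u\|_{W^{2,p}}\le C$. Apply (4.7) to $x(t)-\Pi u$, taking for $B$ the mean of $\sigma'$ between $\nabla\Pi u$ and $\nabla x(t)$, and $f=\sigma(\nabla u)-\sigma(\nabla\Pi u)$. We obtain $\|\nabla(x(t)-u)\|_p\le Ch$, and so $\|\nabla x(t)\|_X\le C$ by (4.8).

Now let $y\in V_h$, put $e=\nabla(y-x(t))$ and $B=\sigma'(\nabla y)$, and assume that $\|e\|_X\le1$. Then $[B]\le C$. Let $f$ be piecewise constant with the reflection symmetry of the gradients in $V_h$, and let $v\in L^p(\Omega)$. We claim that the solution $z_h\in V_h$ of $(B\nabla z_h,\nabla\phi)=(f,\nabla\phi)+(v,\phi)$ satisfies

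$$\|\nabla z_h\|_X\le C(\|f\|_X+\|v\|_p). \tag{4.10}$$

By homogeneity we may take the sum on the right to be 1. Let $z\in H^1_0(\Omega)$ solve $-\operatorname{div}(\bar B\nabla z)=v-\operatorname{div}\bar f$. As in (4.5), we have $\|\nabla^2z\|_p\le C(1+\|\nabla z\|_\infty)$. Since $\|\nabla z\|_2\le C$, interpolation gives $\|z\|_{W^{2,p}}\le C$. Next apply (4.7) to $z_h-\Pi z$. Its right side is $f-\bar f+\bar B\nabla z-B\nabla\Pi z$, which has $L^p$ norm $O(h)$ by (4.8). The second inequality in (4.8), with $V=\nabla z$, proves (4.10).

The choice $y=x(t)$, $f=0$, $v=w$ gives $\|\nabla\dot x(t)\|_X\le C$.

The error after one Newton iteration from $y$ solves the same linear problem with $v=0$ and

$$f=De,\qquad D=\int_0^1\big(B-\sigma'(\nabla x(t)+se)\big)\,ds .$$

Here $\|D\|_\infty\le C\|e\|_\infty$ and $[D]\le C$. Thus $\|f\|_X\le C\|e\|_\infty$ and $\|f\|_2\le C\|e\|_\infty^2$. Let $e^+$ be the gradient of the new error. From (4.10), the energy estimate and (4.9) we conclude that

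$$\|e^+\|_X\le C\|e\|_\infty,\qquad \|e^+\|_\infty\le C\|e\|_\infty^{1+\vartheta}. \tag{4.11}$$

For a small $r_0>0$, independent of $h$, Newton's method therefore halves all errors of size at most $r_*=1$ in the norm $\max(\|e\|_\infty/r_0,\|e\|_X)$. In this norm $\dot x$ is bounded, so (4.2) holds for all $N$ above a fixed $N_0$. Since $\sigma'$ is Lipschitz and $\sigma'\ge I$, a small $r_0$ also ensures (2.4). The last assertion of the theorem is the second inequality in (4.11). ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 140–178.

[2] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt, *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal. 23 (1986), pp. 160–169.

[3] O. Axelsson, *On mesh independence and Newton-type methods*, Appl. Math. 38 (1993), pp. 249–265.

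[4] S. C. Brenner and L. R. Scott, *The mathematical theory of finite element methods*, 3rd ed., Springer, New York 2008.

[5] H. Brezis and T. Gallouet, *Nonlinear Schrödinger evolution equations*, Nonlinear Anal. 4 (1980), pp. 677–681.

[6] A. Clop, D. Faraco, J. Mateu, J. Orobitg, and X. Zhong, *Beltrami equations with coefficient in the Sobolev space $W^{1,p}$*, Publ. Mat. 53 (2009), pp. 197–230.

[7] J.-P. Dedieu and S. Smale, *Some lower bounds for the complexity of continuation methods*, J. Complexity 14 (1998), pp. 454–465.

[8] P. Heid, D. Praetorius, and T. P. Wihler, *Energy contraction and optimal convergence of adaptive iterative linearized finite element methods*, arXiv:2007.10750 (2020).

[9] A. Maugeri, D. K. Palagachev, and L. G. Softova, *Elliptic and parabolic equations with discontinuous coefficients*, Wiley-VCH, Berlin 2000.

[10] V. Maz'ya and R. McOwen, *Differentiability of solutions to second-order elliptic equations via dynamical systems*, J. Differential Equations 250 (2011), pp. 1137–1168.

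[11] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622 (2026).

[12] R. Rannacher and R. Scott, *Some optimal error estimates for piecewise linear finite element approximations*, Math. Comp. 38 (1982), pp. 437–445.

[13] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ. 3 (1978), pp. 129–142.

[14] D. Ruiz-Balet and E. Zuazua, *Neural ODE control for classification, approximation, and transport*, SIAM Rev. 65 (2023), pp. 735–773.

[15] M. Weiser, A. Schiela, and P. Deuflhard, *Asymptotic mesh independence of Newton's method revisited*, SIAM J. Numer. Anal. 42 (2005), pp. 1830–1845.
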